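# Safe Exploration under Disturbance over an Unlimited Horizon without Recovery Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning for a nonlinear system with an $n$-dimensional state, a known linear approximation and a Gaussian disturbance. Linear state constraints must hold with a prescribed probability at every timestep. Okawa, Sasaki, Yanami and Namerikawa achieved this over a finite horizon by assuming two kinds of conservative inputs. One keeps a safe state safe for one step, and the other recovers from every unsafe state. We remove both the recovery assumption and the horizon. If every safe state can be kept safe for one step with probability $1-\alpha$, where $\alpha\le0.1$, our method is safe with probability at least $1-5n\alpha$ at every time. For conservative inputs obtained by linear programming, the bound is $1-n\alpha$. No stability or controllability is required. The one-step hypothesis is necessary, and on some systems no method exceeds $(1-\alpha)^n$. When recovery inputs do exist, we obtain a horizon-free bound that is attained exactly.

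## 1 Introduction

A reinforcement learning (RL) agent that is trained on a physical system has to respect the limits of that system while it explores [7]. An unbounded disturbance makes occasional violations unavoidable. A natural requirement is therefore that the state be safe with probability at least $\eta$ at each timestep.

Okawa et al. [16], extending [15], met this requirement with a switching rule that can be combined with existing RL algorithms. Their main theorem [16, Theorem 2] needs two kinds of conservative inputs. The first keeps a safe state safe for one step, say with probability $1-\alpha$. The second brings *every* unsafe state back within $\tau$ steps with probability $\xi$. Their analysis bounds the probability of safety at time $k$ from below by $\xi^k(1-\alpha)^\tau$.

This has three costs. The horizon $T$ must satisfy $\xi^T>\eta$, and the room for exploration shrinks with time. Moreover, inputs of the second kind often do not exist. If the safe set is bounded, one uncontrollable nonzero eigenvalue excludes them, even when that eigenvalue is stable.

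We show that inputs of the first kind are enough. Our contributions are the following.

- We give a method that uses only these inputs. For $\alpha\le0.1$, it is safe with probability at least $1-5n\alpha$ at **all** times. The bound improves to $1-n\alpha$ for the inputs constructed in [16]. Neither bound depends on the system matrices or on a rate of contraction.
- If inputs of the second kind exist for any $\xi>0$, the same method replaces $\xi^k(1-\alpha)^\tau$ by $(1-\alpha)^\tau$.
- We prove that the one-step hypothesis is necessary and that the loss of order $n$ is unavoidable. The bound $(1-\alpha)^\tau$ is attained exactly, and $1-n\alpha$ is optimal to first order in $\alpha$.

After a comparison with related works, Section 2 states the problem and Section 3 gives the method. Section 4 contains the theoretical results and Section 5 evaluates them on examples. Sections 6 and 7 discuss limitations and conclude. Complete proofs are in the Appendix.

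### Comparison with related works

One-step invariance with a given probability was used in stochastic predictive control by Cannon et al. [3]. Mestres et al. [14] impose a one-step condition through probabilistic barrier functions and obtain $(1-\alpha)^T$ for the safety of a whole trajectory. Gao et al. [6] compute invariant sets for that trajectory-wise notion. The recovery-based shield of Goodall and Belardinelli [8] reaches an infinite horizon with a backup policy and summable per-step risks. These works concern a stronger event than ours. With a constant one-step risk, the bounds of [8, 14] degrade with the horizon.

Guarantees at every timestep of an infinite horizon are known under other hypotheses. Kofman et al. [11] and Fiacchini and Alamo [5] construct probabilistic invariant sets for autonomous linear systems. The closest precursor of our Lemma 3 is due to Hewing et al. [9]. They pass from robust invariance for a fixed confidence region of the disturbance to probabilistic invariance, under a condition that they verify for box and ellipsoidal regions. Lemma 3 needs no fixed region, and Theorem 2 shows that a loss is unavoidable in this generality.

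Wabersich et al. [19] certify RL inputs for all times under model error and unbounded noise. They require a stabilizing linear feedback, a probabilistic tube, a terminal set and initial feasibility. We require none of these and cover every safe initial state. On the other hand, their method handles input chance constraints and can apply when the safe set is not one-step invariant. Hutchinson et al. [10] obtain per-step chance constraints together with regret bounds for linear quadratic control. To our knowledge, no earlier result turns one-step safety alone into safety at every time with a loss that depends only on the dimension.

We borrow several ideas. The exploration rule and Lemma 1 are from [16]. Steering through nested sets and splitting the state into components are standard in set-theoretic control [1]. The weights in Lemma 3 are inspired by Lewis weights [13] and leverage-score reweighting [4]. The principle that only $n$ summands of a long sum matter in dimension $n$ is familiar from the Shapley–Folkman lemma [17].

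## 2 Problem formulation

As in [16], the plant is

$$x_{k+1}=f(x_k)+G(x_k)u_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$

where $f$ and $G$ are unknown and the state is observed. The safe set is

$$\mathcal X_s=\{x:Hx\preceq d\},$$

where $H$ has rows $h_1^\top,\dots,h_{n_c}^\top$ and $\preceq$ is the componentwise order. The initial state $x_0$ is an arbitrary point of $\mathcal X_s$. Given $\eta\in(0.5,1)$, we want

$$\Pr\{x_k\in\mathcal X_s\}\ge\eta\qquad\text{for all }k=1,2,\dots\tag{2}$$

An arbitrary RL algorithm updates the parameter $\theta_k$ of a base policy $\mu(\cdot\,;\theta_k)$ from past observations. An exploratory input has the form

$$u_k=\mu(x_k;\theta_k)+\varepsilon_k,\qquad\varepsilon_k\sim\mathcal N(0,\Sigma_k).\tag{3}$$

All maps are Borel. We write $\mathcal F_k$ for the history just before $u_k$ is drawn, which determines $x_k$, $\theta_k$ and $\Sigma_k$. Each random input is drawn with fresh random numbers.

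**Assumption 1.** Matrices $A,B$ and a set $\mathcal E\subset\mathbb R^n$ are known such that

$$e(x,u):=f(x)+G(x)u-Ax-Bu\in\mathcal E\qquad\text{for all }x,u.$$

Finite numbers $\bar\delta_j\ge\sup_{e\in\mathcal E}|h_j^\top e|$ are also known. We collect them in a vector $\bar\delta$.

**Assumption 2.** The disturbances $w_k$ are independent of one another and of the controller's random numbers. They have a known law $\mathcal N(\mu_w,\Sigma_w)$, which may be degenerate.

We call a plant *admissible* if it satisfies Assumption 1. The assumptions above are those of [16], with independence made explicit. We do not need its multi-step error bounds, although they may be included in $\mathcal E$. We also drop its condition $h_j^\top B\ne0$.

Since the plant is unknown, conservative inputs are always required to be valid for every admissible plant. We read the two definitions of [16] in the same way.

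## 3 Safe exploration method with one kind of conservative input

Fix $\alpha\in(0,0.5)$. The following is the input of the first kind in [16], at a constant level.

**Definition 1.** A *stay input of level $\alpha$* is a possibly randomized rule $u^{stay}(\cdot)$ on $\mathcal X_s$ such that, for an independent $w\sim\mathcal N(\mu_w,\Sigma_w)$,

$$\Pr\{Ay+Bu^{stay}(y)+e+w\in\mathcal X_s\}\ge1-\alpha\qquad\text{for all }y\in\mathcal X_s,\ e\in\mathcal E.\tag{4}$$

**Definition 2.** A stay input of level $\alpha$ *has a margin* if it is deterministic and there is $s\in\mathbb R^{n_c}$ such that

$$\Pr\{H(w-\mu_w)\preceq s\}\ge1-\alpha,\qquad H\big(Ay+Bu^{stay}(y)+\mu_w\big)+\bar\delta+s\preceq d\quad\text{for all }y\in\mathcal X_s.\tag{5}$$

Condition (5) implies (4). The linear program of [16, Theorem 1] is the case $s_j=\Phi^{-1}(1-\alpha/n_c)\|h_j^\top\Sigma_w^{1/2}\|$, where $\Phi$ is the standard normal distribution function.

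To treat unsafe states, define the polyhedral cones

$$N_0=\{r:Hr\preceq0\},\qquad N_{j+1}=\{r:Ar+Bv\in N_j\text{ for some }v\}.$$

With $B_j=[A^{j-1}B,\dots,AB,B]$, we have $r\in N_j$ exactly when $H(A^jr+B_jU)\preceq0$ for some $U$. Put $S_j=\mathcal X_s+N_j$, so that $S_0=\mathcal X_s$.

We call an integer $\tau\ge0$ *valid* if $\operatorname{im}B\subset N_\tau$. For a valid $\tau$, let

$$V=N_\tau\cap(-N_\tau),\qquad\rho=n-\dim V.$$

Lemma 2 shows that a valid $\tau$ with $\tau+\rho\le n$ always exists.

Let $\hat x_{k+1}=Ax_k+B\mu(x_k;\theta_k)+\mu_w$. The exploration condition is

$$\Phi^{-1}\Big(1-\frac\alpha{n_c}\Big)\sqrt{h_j^\top(B\Sigma_kB^\top+\Sigma_w)h_j}\le d_j-h_j^\top\hat x_{k+1}-\bar\delta_j,\qquad j=1,\dots,n_c.\tag{6}$$

**Method.** Fix a valid $\tau$. At time $k$, choose the input as follows.

- **(i)** If $x_k\in\mathcal X_s$ and (6) holds for $\Sigma_k=0$, use (3) with any covariance $\Sigma_k$ that satisfies (6).
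- **(ii)** If $x_k\in\mathcal X_s$ and (i) does not apply, use $u_k=u^{stay}(x_k)$.
- **(iii)** If $x_k\in S_\tau\setminus\mathcal X_s$, take the least $j$ with $x_k\in S_j$. Let $(y,U)$ be the least-norm solution of
$$Hy\preceq d,\qquad H\big(A^j(x_k-y)+B_jU\big)\preceq0.\tag{7}$$
Use $u_k=u^{stay}(y)+v$, where $v$ is the first block of $U$.
- **(iv)** If $x_k\notin S_\tau$, use any input.

Cases (i) and (ii) are those of [16], except that the threshold no longer tightens with time. In case (iii), the state is split into a safe part $y$ and an excess $x_k-y$. The stay input handles the safe part together with the new disturbance and model error. The excess follows a noiseless linear system, and $v$ steers it toward $N_0$. This case requires only linear inequalities.

## 4 Theoretical guarantee for chance constraint satisfaction at all times

Subsection 4.1 treats cases (i) and (ii), and Subsection 4.2 treats case (iii). Subsection 4.3 gives the inequality that makes case (iv) rare. The main theorem follows in Subsection 4.4 and its optimality in Subsection 4.5. Assumptions 1 and 2 are in force throughout.

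### 4.1 Theoretical result on the inputs used at safe states

**Lemma 1** (cf. [16, Lemma 1])**.** *In cases (i) and (ii), $\Pr\{x_{k+1}\in\mathcal X_s\mid\mathcal F_k\}\ge1-\alpha$.*

See Appendix A.1 for the proof.

### 4.2 Theoretical result on the inputs used at unsafe states

**Lemma 2.** *Suppose a stay input of level $\alpha$ exists.*

*(a) $N_j\subset N_{j+1}$ for all $j$.*

*(b) For $0\le j\le\tau$, on the event $\{x_k\in S_j\}$ the method satisfies*
$$\Pr\{x_{k+1}\in S_{\max(j-1,0)}\mid\mathcal F_k\}\ge1-\alpha.$$

*(c) There is a valid $\tau$ with $\tau+\rho\le n$.*

*(d) Suppose that, from every $x\notin\mathcal X_s$, some inputs bring the state into $\mathcal X_s$ within $\tau$ steps with probability at least $\xi>0$, for every admissible plant. Then $N_\tau=\mathbb R^n$, so this $\tau$ is valid and $\rho=0$.*

See Appendix A.2 for the proof. Part (d) places the setting of [16] in the special case $\rho=0$.

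### 4.3 Theoretical result on the part of the state that the input cannot move

Modulo $V$, the state follows a $\rho$-dimensional linear recursion driven only by the model error and the disturbance. This recursion may be arbitrarily slow, or even unstable. The next lemma shows that its one-step risks nevertheless do not accumulate. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$.

**Lemma 3.** *Let $0<\alpha\le0.1$. Let $\mathcal Y\subset\mathbb R^\rho$ be closed and convex, and let $\Gamma\subset\mathbb R^\rho$. For arbitrary matrices $\bar A$ and $D$, consider*

$$y_{i+1}=\bar Ay_i+b_i+Dg_i,\qquad y_0\in\mathcal Y.$$

*Here the $g_i$ are independent with law $\gamma_n$. Each $b_i\in\Gamma$ is a function of $g_0,\dots,g_{i-1}$ and of a random element $\omega$ that is independent of all the $g_l$.*

*(a) If $\gamma_n\{g:\bar Ay+b+Dg\in\mathcal Y\}\ge1-\alpha$ for all $y\in\mathcal Y$ and $b\in\Gamma$, then*
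$$\Pr\{y_k\notin\mathcal Y\}\le5\rho\alpha\qquad\text{for all }k.$$

*(b) If one closed convex set $K$ with $\gamma_n(K)\ge1-\alpha$ satisfies $\bar A\mathcal Y+\Gamma+DK\subset\mathcal Y$, then*
$$\Pr\{y_k\notin\mathcal Y\}\le\rho\alpha\qquad\text{for all }k.$$

The proof is in Appendix A.3. A union bound along the actual trajectory gives only $k\alpha$. We instead construct an auxiliary trajectory with the same endpoint, up to an arbitrarily small error, whose disturbances have been redistributed over time. At step $i$, it leaves $\mathcal Y$ with probability at most $5a_i^2\alpha$ in (a) and $a_i^2\alpha$ in (b), where $\sum_ia_i^2\le\rho$. The auxiliary trajectory depends on future disturbances, but it is used only in the analysis.

### 4.4 Main theoretical result: one-step safety implies safety at every time

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and a stay input of level $\alpha$ exists. Let $\tau$ be valid, and assume $\alpha\le0.1$ if $\rho\ge1$. Put $c=1$ if the stay input has a margin and $c=5$ otherwise. Then, for every admissible plant, every $x_0\in\mathcal X_s$ and every RL algorithm, the method satisfies*

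$$\Pr\{x_k\in\mathcal X_s\}\ge(1-\alpha)^\tau(1-c\rho\alpha)\qquad\text{for all }k\ge1.\tag{8}$$

*In particular:*

*(a) If $\alpha\le0.1$ and $\tau$ is chosen by Lemma 2(c), then $\Pr\{x_k\in\mathcal X_s\}\ge1-cn\alpha$ for all $k$. Thus (2) holds whenever $\alpha\le\min\{0.1,(1-\eta)/(cn)\}$.*

*(b) If the inputs of the second kind of [16] exist for some $\tau\ge1$ and any $\xi>0$, then with this $\tau$ we have $\Pr\{x_k\in\mathcal X_s\}\ge(1-\alpha)^\tau$ for all $k$. Thus (2) holds with $\alpha=1-\eta^{1/\tau}$.*

*Sketch of proof.* Apply Lemma 3 to the state modulo $V$. This gives $x_{k-\tau}\in\mathcal X_s+V\subset S_\tau$ with probability at least $1-c\rho\alpha$. By Lemma 2(b), the state then passes through $S_{\tau-1},\dots,S_0$ with conditional probability at least $(1-\alpha)^\tau$. Appendix A.4 gives the full proof. ∎

Part (b) strengthens the guarantee of [16, Theorem 2] under that theorem's own hypotheses. There, the one-step probability must be $(\eta/\xi^k)^{1/\tau}$, one needs $\xi>\eta^{1/T}$, and the conclusion ends at time $T$. Here the smaller probability $\eta^{1/\tau}$ suffices at all times. Consequently, (6) permits every exploration covariance that [16] permits at the same state and policy parameter. Part (a) dispenses with recovery inputs altogether.

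### 4.5 Theoretical result on the optimality of the guarantee

In this subsection, a *method* is any causal, possibly randomized controller built from the prior knowledge. Define

$$\alpha_1=\inf_{\text{methods}}\ \sup_{\text{plants},\,x_0}\Pr\{x_1\notin\mathcal X_s\},\qquad\alpha_\infty=\inf_{\text{methods}}\ \sup_{\text{plants},\,x_0}\ \sup_{k\ge1}\Pr\{x_k\notin\mathcal X_s\},$$

where the plants are admissible and $x_0\in\mathcal X_s$.

**Theorem 2.**

*(a) If some method achieves (2) for all admissible plants and all $x_0\in\mathcal X_s$, then a stay input of level $1-\eta$ exists. Moreover, if $\alpha_1<0.1$, then*
$$\alpha_1\le\alpha_\infty\le5n\,\alpha_1.$$

*(b) For every $n$ and $\alpha$, there is a system with $(\tau,\rho)=(n,0)$ and a stay input of level $\alpha$ with a margin, on which every method has*
$$\Pr\{x_k\in\mathcal X_s\}\le(1-\alpha)^n\qquad\text{for all }k\ge n.$$

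*(c) For every $n$, $\alpha$ and $\epsilon>0$, the same holds with the upper bound $(1-\alpha)^n+\epsilon$ for a system on which every $\tau\ge0$ is valid and gives $\rho=n$.*

See Appendix A.5 for the proof. By (b), the bound (8) can hold with equality. Since $(1-\alpha)^n=1-n\alpha+O(n^2\alpha^2)$, part (c) shows that the constant $c=1$ cannot be lowered.

## 5 Evaluation on examples

The figures in this section are computed from the formulas above. They are not simulation results. We take $\eta=0.95$.

**Inverted pendulum and robot manipulator.** In both benchmarks of [16], only velocities are constrained, and the input can assign them in one step of the linear model. Hence $N_1=\mathbb R^n$, and Theorem 1 applies with $(\tau,\rho)=(1,0)$. The table compares the permitted one-step risk with that for the parameters $\tau=2$, $\xi=0.9998$ used in [16].

| Time $k$ | 0 | 100 | 250 | $\ge257$ |
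|---|---|---|---|---|
| Method of [16] | 0.0253 | 0.0155 | 0.0006 | no guarantee |
| Theorem 1 | 0.05 | 0.05 | 0.05 | 0.05 |

On these benchmarks, retuning $\tau$ and $\xi$ would extend the horizon of [16]. In the next example, no tuning helps.

**Vehicle in a fluctuating wind.** Let $p_k$ be the ground speed and $q_k$ the wind speed, with

$$p_{k+1}=p_k+u_k+e(x_k)+w_k^{(1)},\qquad q_{k+1}=0.9\,q_k+w_k^{(2)}.$$

Take $|e|\le0.02$ and $w_k\sim\mathcal N(0,0.02^2I)$, and impose $|p|\le1$ and $|p-q|\le1$.

Here $N_j=\{q=0\}$ for all $j\ge1$. On $\mathcal X_s$ we have $|q|\le2$. The input $u^{stay}=0.45q-p$ therefore keeps both predicted constrained quantities within $\pm0.9$. For $\alpha=0.025$, the margins given after Definition 2 are at most $0.071$. Since $0.9+0.02+0.071<1$, condition (5) holds.

By Lemma 2(d), inputs of the second kind exist for no $\tau$ and no $\xi>0$. Theorem 1 applies with $(\tau,\rho)=(1,1)$ and gives

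$$\Pr\{x_k\in\mathcal X_s\}\ge0.975^2>0.95\qquad\text{for all }k.$$

## 6 Limitations

As in [16], inputs are unconstrained and the error bound is global. Such a bound forces $HG(x)=HB$. The guarantee concerns each timestep separately, and we make no claim about learning performance.

For stay inputs without a margin, we have located the best constant $c$ only between $1$ and $5$.

Some restriction on the disturbance law is needed when $\rho\ge1$. Consider $x_{k+1}=x_k/2+w_k$ with $\mathcal X_s=[-1,1]$ and $x_0=0$, where $w_k=2^L$ with probability $\alpha$ and $w_k=0$ otherwise. The one-step risk is $\alpha$, but $\Pr\{x_k\in\mathcal X_s\}\le(1-\alpha)^L$ for $k\ge L$, and $L$ is arbitrary.

## 7 Conclusion

For the safe exploration problem of [16], the ability to stay safe for one step is necessary for safety at every time. It is also sufficient, up to a factor of order $n$ in the risk, and this order is optimal. Neither recovery inputs nor a finite horizon has to be assumed. Extensions to log-concave disturbances and constrained inputs remain open.

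# Appendix

## A Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

In case (i),

$$h_j^\top x_{k+1}\le h_j^\top\hat x_{k+1}+\bar\delta_j+h_j^\top(B\varepsilon_k+w_k-\mu_w).$$

Given $\mathcal F_k$, the last term is a centered normal variable with the variance appearing in (6). Each constraint therefore fails with conditional probability at most $\alpha/n_c$, and a union bound gives the claim.

For case (ii), note that $u\mapsto He(x,u)$ is affine and bounded, hence constant. Thus

$$He(x_k,u_k)=He(x_k,0).\tag{A.1}$$

Membership of a vector in $\mathcal X_s$ depends only on its image under $H$. We may therefore apply (4), conditionally on $\mathcal F_k$, with $y=x_k$ and $e=e(x_k,0)$. ∎

### A.2 Proof of Lemma 2

We first record a consequence of polyhedrality.

**(∗)** *Fix $r$, $j\ge1$ and $q\in\mathbb R^{n_c}$. If for arbitrarily large $t$ there is $U_t$ with $H(tA^jr+B_jU_t)\preceq q$, then $r\in N_j$.*

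Indeed, the cone $\{p:p+HB_jU\preceq0\text{ for some }U\}$ is finitely generated, hence closed. It contains $HA^jr-q/t$ for arbitrarily large $t$, so it contains $HA^jr$.

**(a)** Let $r\in N_0$, so that $x_0+tr\in\mathcal X_s$ for all $t\ge0$. Fix $e\in\mathcal E$, and choose $R$ with $\Pr\{\|Hw\|_\infty>R\}<1-\alpha$. The event in (4) for $y=x_0+tr$ must intersect $\{\|Hw\|_\infty\le R\}$. Hence some $u_t$ satisfies

$$H(tAr+Bu_t)\preceq d-HAx_0-He+R\mathbf 1.$$

By (∗), $r\in N_1$. Thus $N_0\subset N_1$, and the recursion defining the cones gives the remaining inclusions by induction.

**(b)** By (a), the sets $S_j$ increase. It suffices to treat the least $j$ with $x_k\in S_j$. The case $j=0$ is Lemma 1.

For $j\ge1$, take $y$ and $v$ from case (iii) and put $r=x_k-y$. By (7), $Ar+Bv\in N_{j-1}$. We have

$$x_{k+1}=\big[Ay+Bu^{stay}(y)+e(x_k,u_k)+w_k\big]+\big[Ar+Bv\big].$$

The point $y\in\mathcal X_s$ is $\mathcal F_k$-measurable. By (4) and (A.1), the first bracket lies in $\mathcal X_s$ with conditional probability at least $1-\alpha$. On that event, $x_{k+1}\in S_{j-1}$.

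**(c)** Let $\mathcal R_0=\{0\}$ and $\mathcal R_j=\operatorname{im}B_j$. Let $\tau$ be the least index with $\mathcal R_\tau=\mathcal R_{\tau+1}$. Then

$$\dim\mathcal R_\tau\ge\tau,\qquad\operatorname{im}B\subset\mathcal R_\tau,\qquad A\mathcal R_\tau\subset\mathcal R_\tau.$$

For $r\in\mathcal R_\tau$ we can therefore solve $A^\tau r+B_\tau U=0$, which gives $\mathcal R_\tau\subset N_\tau$. (This inclusion is trivial if $\tau=0$.) Hence $\tau$ is valid, $\mathcal R_\tau\subset V$, and $\rho\le n-\tau$.

**(d)** By (a), it suffices to consider $r\notin N_0$. Then $tr\notin\mathcal X_s$ for all large $t$. Fix $e\in\mathcal E$ and take the admissible plant $f(x)=Ax+e$, $G=B$. Started from $tr$, its state after $j$ steps is

$$tA^jr+B_jU+W_j,\qquad W_j=\sum_{i=0}^{j-1}A^{j-1-i}(e+w_i).$$

Choose $R$, independently of $t$, such that $\Pr\{\max_{j\le\tau}\|HW_j\|_\infty>R\}<\xi$. The event of returning within $\tau$ steps intersects the complement of this event.

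For every large $t$, there are thus $1\le j\le\tau$ and $U_t$ with $H(tA^jr+B_jU_t)\preceq d+R\mathbf 1$. One value of $j$ occurs for arbitrarily large $t$. By (∗) and (a), $r\in N_j\subset N_\tau$. ∎

### A.3 Proof of Lemma 3

Let $Q=1-\Phi$, and put

$$z=\Phi^{-1}(1-\alpha),\qquad\kappa=\Phi'(z)/Q(z).$$

For a standard normal variable $Z$, we have $\kappa=\mathbb E[Z\mid Z>z]$, which increases with $z$. Since $\alpha\le0.1$, we get $z\ge1.28$ and $\kappa\ge1.75$. Also $\kappa(\kappa-z)\le1$, because $\operatorname{Var}(Z\mid Z>z)=1-\kappa(\kappa-z)$. The concavity of $\log Q$ gives

$$Q(t)\le\alpha\,e^{-\kappa(t-z)}\qquad\text{for all }t\in\mathbb R.\tag{A.2}$$

We use two published inequalities. Let $L\subset\mathbb R^n$ be closed with $\gamma_n(L)\ge\Phi(t)$, and let $\mathbb B$ be the closed Euclidean unit ball.

- *Gaussian isoperimetry* [2, 18]: $\gamma_n(L+r\mathbb B)\ge\Phi(t+r)$ for all $r\ge0$.
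- *The shift inequality* [12], a form of the Neyman–Pearson lemma: $\gamma_n(L-\zeta)\ge\Phi(t-\|\zeta\|)$ for all $\zeta\in\mathbb R^n$.

**Step 1: shrinking and shifting a Gaussian vector.** Let $K$ be closed and convex with $\gamma_n(K)\ge1-\alpha$. We claim that $0\in K$ and that, for $g\sim\gamma_n$, $a\in(0,1]$ and fixed $\zeta\in\mathbb R^n$,

$$\Pr\{ag+\zeta\notin K\}\le Q\Big(\frac{z-\|\zeta\|}a\Big).\tag{A.3}$$

First, $z\mathbb B\subset K$. Otherwise, strict separation would place $K$ in a half-space of measure less than $\Phi(z)$. By convexity, $aK+(1-a)z\mathbb B\subset K$, that is,

$$K+(1/a-1)z\mathbb B\subset K/a.$$

Isoperimetry gives $\gamma_n(K/a)\ge\Phi(z/a)$. The shift inequality, with the vector $\zeta/a$, gives (A.3).

**Step 2: averaging over a small Gaussian shift.** Let $a\in(0,1]$, and let $\zeta$ be a centered Gaussian vector with $\sigma^2:=\mathbb E\|\zeta\|^2\le a^2(1-a^2)$. We claim that

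$$\mathbb E\,Q\Big(\frac{z-\|\zeta\|}a\Big)\le5a^2\alpha.\tag{A.4}$$

Diagonalizing the covariance shows that $\|\zeta\|^2$ is distributed as a convex combination of variables $\sigma^2Z_l^2$, with $Z_l$ standard normal. The map $t\mapsto\cosh(\lambda\sqrt t)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. By Jensen's inequality,

$$\mathbb Ee^{\lambda\|\zeta\|}\le2\,\mathbb E\cosh(\lambda\|\zeta\|)\le2\,\mathbb E\cosh(\lambda\sigma Z)=2e^{\lambda^2\sigma^2/2}.$$

Take $\lambda=\kappa/a$ and use (A.2). The left side of (A.4) is at most $2a^2\alpha e^\psi$, where

$$\psi=\tfrac12\kappa^2(1-a^2)-\kappa z(1/a-1)-2\log a.$$

Put $r=1-a\in[0,1)$. Then

$$\tfrac12(1-a^2)=r-\tfrac12r^2,\qquad\frac1a-1=r+\frac{r^2}a,\qquad-2\log a=2\sum_{l\ge1}\frac{r^l}l\le2r+\frac{r^2}a.$$

Therefore

$$\psi\le\big(\kappa(\kappa-z)+2\big)r-\Big(\frac{\kappa^2}2+\frac{\kappa z-1}a\Big)r^2\le3r-2.5r^2\le0.9,$$

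where we used $\kappa^2/2\ge1.53$ and $\kappa z\ge2.24$. Since $2e^{0.9}<5$, (A.4) follows.

For the remaining steps, fix $k\ge1$ and put $M_i=\bar A^{k-1-i}D$ for $0\le i<k$. Then

$$y_k=\bar A^ky_0+\sum_i\bar A^{k-1-i}b_i+\sum_iM_ig_i.\tag{A.5}$$

**Step 3: weights for part (a).** Fix $\beta>0$. For $t\in[0,1]^k$, define

$$C(t)=\beta I+\sum_it_iM_iM_i^\top,\qquad\ell_i(t)=\operatorname{tr}\big(M_i^\top C(t)^{-1}M_i\big)\ge0.$$

The map $t\mapsto\big(1/(1+\ell_i(t))\big)_i$ is continuous from $[0,1]^k$ to itself. By Brouwer's theorem, it has a fixed point $t$. Write $C$ and $\ell_i$ for the values at this point, and put $a_i=\sqrt{1-t_i}$. These quantities are deterministic and satisfy

$$a_i^2=t_i\ell_i,\qquad\sum_ia_i^2=\operatorname{tr}\big(C^{-1}(C-\beta I)\big)\le\rho.\tag{A.6}$$

**Step 4: the auxiliary trajectory for part (a).** Realize the disturbances as

$$g_i=\sqrt{t_i}\,g_i'+a_ig_i'',$$

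where all the $g_i'$ and $g_i''$ are independent with law $\gamma_n$ and are independent of $\omega$. This does not change the law of $y_k$. Define

$$X=\sum_i\sqrt{t_i}\,M_ig_i',\qquad\zeta_i=t_iM_i^\top C^{-1}X.$$

The covariance of $X$ is $C-\beta I$, which is at most $C$ in the positive semidefinite order. Hence $\zeta_i$ is a centered Gaussian vector with

$$\mathbb E\|\zeta_i\|^2\le t_i^2\ell_i=a_i^2(1-a_i^2).\tag{A.7}$$

Using the same $b_i$ as in the actual trajectory, set

$$\tilde y_0=y_0,\qquad\tilde y_{i+1}=\bar A\tilde y_i+b_i+D(a_ig_i''+\zeta_i).$$

By (A.5),

$$y_k-\tilde y_k=X-\sum_iM_i\zeta_i=X-(C-\beta I)C^{-1}X=\beta C^{-1}X.$$

It follows that

$$\mathbb E\|y_k-\tilde y_k\|^2\le\beta^2\operatorname{tr}C^{-1}\le\beta\rho.\tag{A.8}$$

**Step 5: conclusion of part (a).** Let $\mathcal G_i$ be generated by $\omega$, by all of $g_0',\dots,g_{k-1}'$, and by $g_0'',\dots,g_{i-1}''$. The variables $\tilde y_i$, $b_i$ and $\zeta_i$ are $\mathcal G_i$-measurable, while $g_i''$ is independent of $\mathcal G_i$.

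On the event $\{\tilde y_i\in\mathcal Y\}$, the set

$$K_i=\{g:\bar A\tilde y_i+b_i+Dg\in\mathcal Y\}$$

is determined by $\mathcal G_i$, is closed and convex, and has $\gamma_n(K_i)\ge1-\alpha$. If $a_i>0$, apply (A.3) conditionally on $\mathcal G_i$, and then use (A.4) and (A.7):

$$\Pr\{\tilde y_i\in\mathcal Y,\ \tilde y_{i+1}\notin\mathcal Y\}\le\mathbb E\,Q\Big(\frac{z-\|\zeta_i\|}{a_i}\Big)\le5a_i^2\alpha.$$

If $a_i=0$, then $\zeta_i=0$ almost surely by (A.7). The probability on the left is then zero, because $0\in K_i$.

Summing over the first exit time and using (A.6), we obtain $\Pr\{\tilde y_k\notin\mathcal Y\}\le5\rho\alpha$. By (A.8) and Markov's inequality, for every $r>0$,

$$\Pr\{\operatorname{dist}(y_k,\mathcal Y)>r\}\le5\rho\alpha+\beta\rho/r^2.$$

The left side does not depend on $\beta$. Let $\beta\to0$ and then $r\to0$. Since $\mathcal Y$ is closed, this proves (a).

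**Step 6: part (b).** By the Cayley–Hamilton theorem, there are vectors $c_0,\dots,c_{\rho-1}\in\mathbb R^k$ such that

$$\bar A^{k-1-i}=\sum_{p=0}^{\rho-1}c_p(i)\bar A^p,\qquad0\le i<k.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto their span. Then $\operatorname{tr}\Pi\le\rho$, and $\sum_i\Pi_{il}M_i=M_l$ for each $l$. Put $\tilde g_i=\sum_l\Pi_{il}g_l$. It follows that

$$\sum_iM_i\tilde g_i=\sum_lM_lg_l.$$

By (A.5), the trajectory $\tilde y_{i+1}=\bar A\tilde y_i+b_i+D\tilde g_i$ started at $y_0$ ends exactly at $y_k$. It remains in $\mathcal Y$ whenever all the $\tilde g_i$ lie in $K$.

Each $\tilde g_i$ has law $\mathcal N(0,a_i^2I)$, where now $a_i^2=\sum_l\Pi_{il}^2=\Pi_{ii}\le1$. For $a_i>0$, we use (A.3), (A.2), the inequality $1/a-1\ge-\log a$ and $\kappa z\ge2$ to obtain

$$\Pr\{\tilde g_i\notin K\}\le Q(z/a_i)\le\alpha e^{-\kappa z(1/a_i-1)}\le\alpha a_i^{\kappa z}\le\alpha a_i^2.$$

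For $a_i=0$, this probability is zero because $0\in K$. A union bound gives $\Pr\{y_k\notin\mathcal Y\}\le\alpha\operatorname{tr}\Pi\le\rho\alpha$. ∎

### A.4 Proof of Theorem 1

We first show that

$$\Pr\{x_k\in S_\tau\}\ge1-c\rho\alpha\qquad\text{for all }k\ge0.\tag{A.9}$$

If $\rho=0$, then $S_\tau=\mathbb R^n$ and there is nothing to prove. Suppose $\rho\ge1$.

Since $N_\tau$ is a convex cone containing $\operatorname{im}B$, the set $V$ is a subspace containing $\operatorname{im}B$. Let $r\in N_\tau$. By Lemma 2(a), $r\in N_{\tau+1}$, so $Ar+Bv\in N_\tau$ for some $v$. Adding $-Bv\in N_\tau$ gives $Ar\in N_\tau$. Hence $AV\subset V$.

Choose a linear surjection $P:\mathbb R^n\to\mathbb R^\rho$ with kernel $V$. Then $PB=0$, and $PA=\bar AP$ for some matrix $\bar A$. Realize the disturbances as $w_i=\mu_w+\Sigma_w^{1/2}g_i$ with independent $g_i\sim\gamma_n$. The vectors $y_i=Px_i$ satisfy

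$$y_{i+1}=\bar Ay_i+b_i+Dg_i,\qquad b_i=P\big(e(x_i,u_i)+\mu_w\big),\qquad D=P\Sigma_w^{1/2}.$$

We check the hypotheses of Lemma 3 with $\mathcal Y=P\mathcal X_s$ and $\Gamma=P(\mathcal E+\mu_w)$.

- The set $\mathcal Y$ is a polyhedron, so it is closed and convex. It contains $y_0$.
- Let $\omega$ collect the controller's random numbers. By causality, $b_i\in\Gamma$ is a function of $\omega,g_0,\dots,g_{i-1}$.
- Applying $P$ to the event in (4) gives the hypothesis of Lemma 3(a).
- If the stay input has a margin, (5) gives the hypothesis of Lemma 3(b) with $K=\{g:H\Sigma_w^{1/2}g\preceq s\}$.

Thus $\Pr\{Px_k\in P\mathcal X_s\}\ge1-c\rho\alpha$. On this event, $x_k\in\mathcal X_s+V\subset S_\tau$. This proves (A.9).

For $k\ge\tau$, applying Lemma 2(b) at times $k-\tau,\dots,k-1$ gives

$$\Pr\{x_k\in S_0\}\ge(1-\alpha)^\tau\Pr\{x_{k-\tau}\in S_\tau\}.$$

Together with (A.9), this is (8). For $k<\tau$, Lemma 1 and $x_0\in\mathcal X_s$ give $\Pr\{x_k\in\mathcal X_s\}\ge(1-\alpha)^k$, which also implies (8).

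For (a), the right side of (8) is at least

$$(1-\alpha)^\tau-c\rho\alpha\ge1-(\tau+c\rho)\alpha\ge1-cn\alpha.$$

For (b), Lemma 2(d) shows that the given $\tau$ is valid with $\rho=0$. ∎

### A.5 Proof of Theorem 2

**(a)** The first input of a method depends only on $x_0$, the prior knowledge and the method's random numbers. For every $e\in\mathcal E$, the plant $f(x)=Ax+e$, $G=B$ is admissible. Hence, if a method has worst-case risk at most $\alpha$ at time $1$, its first input, viewed as a rule in $x_0$, satisfies (4). This proves the first claim.

It also shows that a stay input exists at every level $\alpha\in(\alpha_1,0.1]$. Theorem 1(a) gives $\alpha_\infty\le5n\alpha$, and we let $\alpha\downarrow\alpha_1$. The inequality $\alpha_1\le\alpha_\infty$ is immediate.

**(b), (c)** For $\lambda\in[0,1)$ and $b\in\{0,1\}$, consider the system

$$x_{k+1}^{(1)}=\lambda x_k^{(n)}+bu_k+Z_k,\qquad x_{k+1}^{(i+1)}=x_k^{(i)}\quad(1\le i<n),$$

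where the $Z_k$ are independent standard normal variables and $\mathcal E=\{0\}$. Put

$$z_0=\Phi^{-1}(1-\alpha/2),\qquad R=\frac{z_0}{1-\lambda},\qquad\mathcal X_s=[-R,R]^n.$$

Since $\lambda R+z_0=R$, the input $u^{stay}=0$ satisfies (5). The margins are $z_0$ for the two constraints on the first coordinate and $0$ for the others.

Now take any method. Given the past and $u_k$, the variable $x_{k+1}^{(1)}$ is normal with variance $1$. It therefore lies in $[-R,R]$ with conditional probability at most $2\Phi(R)-1$. For $k\ge n$ we have $x_k=(x_k^{(1)},\dots,x_{k-n+1}^{(1)})$, so successive conditioning gives

$$\Pr\{x_k\in\mathcal X_s\}\le\big(2\Phi(R)-1\big)^n.$$

For (b), take $\lambda=0$ and $b=1$. The right side equals $(1-\alpha)^n$. Since $A^n=0$, we have $N_n=\mathbb R^n$, so $\tau=n$ is valid with $\rho=0$.

For (c), take $b=0$ and $\lambda>0$. Then $B=0$ and $A$ is invertible, so $N_j=\{0\}$ for all $j$. Every $\tau$ is therefore valid with $\rho=n$. As $\lambda\downarrow0$, the right side tends to $(1-\alpha)^n$. ∎
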